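# The Cost of Gaussian Random Search for a Stabilizing Coherent Quantum Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent for coherent quantum LQG control must start at a stabilizing physically realizable controller. One way to find it is to draw the Hamiltonian and coupling matrices at random until the closed loop is stable. We estimate the probability that a draw succeeds when these matrices are independent, centred and isotropic Gaussian, the plant and controller have the same large order $n$, and the controller has a fixed number of field channels. For every plant and every choice of the variances, this probability is at most $\exp(-\frac{2\ln2-1}{16}n^2+O(n\ln n))$. For unit variances, it equals $2^{-n^2/8+o(n^2)}$ if the plant is stable, has subexponential $\mathscr H_\infty$ gain and matrices of norm $O(\sqrt n)$, and has no resonance frequency above $2\sqrt n$. The upper half of this estimate requires neither stability nor the gain condition. The main tool is a bound on the probability that the return difference of a random oscillator is small at many frequencies, uniformly over the feedback attached to it.

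## 1 Introduction

In coherent quantum control, the controller is itself an open quantum oscillator, and its state-space matrices obey physical realizability (PR) constraints [2]. These constraints are resolved by expressing the controller through an energy matrix $R$ and two gain matrices $b$, $e$ [3]. Sichani, Vladimirov and Petersen [1] minimize the LQG cost by gradient descent over such triples. They obtain a starting point by generating triples at random until one of them stabilizes the plant, and regard this as acceptable in low dimensions. Frequency-domain [4] and homotopy [5] approaches to stabilization have also been proposed. The cost of the random search does not appear to have been studied.

Stability of random linear systems has been investigated since the work of May [6]. The closest known rates are $2^{-n(n-1)/4}$ for a real Gaussian matrix to have real spectrum [7], and $3^{-n^2/4+o(n^2)}$ for a symmetric Gaussian matrix to be positive definite [8]. The random boson model of [9] imposes stability through positivity of the energy, and Gaussian Hamiltonian matrices without this constraint were studied numerically in [10, Appendix A]. Finite-rank perturbations of random matrices are treated in [11] for Hermitian matrices with damping and in [12] for the typical behaviour of non-Hermitian matrices. These results do not cover feedback with a plant. By pole placement, even a rank-one coupling can move the entire spectrum, so the plant might compensate for an unstable controller.

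We determine how likely this is when the controller has a fixed number of channels. Theorem 6 shows that no plant of order $n$ is stabilized by a Gaussian draw with probability above $\mathrm e^{-0.024n^2}$, once $n$ is large. The size of the plant matrices and the variances of $R$, $b$, $e$ are unrestricted here. For unit variances, Corollary 9 gives the exact rate $2^{-n^2/8+o(n^2)}$ for stable plants of moderate norm and gain whose resonance frequencies do not exceed $2\sqrt n$. A restriction on the channels is needed, because with order $n$ channels the probability can be as large as $2^{-n-1}$.

The spectrum of the isolated controller is handled by classical means, namely a Schur decomposition as in [7] and a formula of Duflo, Heckman and Vergne [13]. The main new step is Lemma 3. A Fourier argument in the spirit of Esseen [14] removes the plant and exchanges the controller's eigenvalues with the test frequencies. This leaves a chain of rank-one perturbations whose Jacobians telescope, as in the Hermitian constructions of [15]. Stability then enters through discrete forms of the Poisson and Bode integral constraints [16].

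Sections 2–4 fix the notation and the problem. Sections 5–7 develop the probabilistic estimates. Section 8 proves the bound for arbitrary plants, and Section 9 finds the exact rate. Sections 10 and 11 contain examples and conclusions. Two auxiliary arguments are placed in Appendices A and B.

## 2 Notation

Throughout, $n=2N$ is large and $\theta:=1-1/N$. We write $\alpha\lesssim\beta$ if $\alpha\leqslant n^{O(n)}\beta$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Implied constants depend only on the number $m$ of Section 3 and on quantities declared fixed. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_2$. A *standard* Gaussian element of a space of matrices has density proportional to $\mathrm e^{-\|\cdot\|^2/2}$. The symbols $\mathbf P$ and $\mathbf E$ denote classical probability and expectation.

Let $\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\Theta:=I_N\otimes\mathbf J$. A real matrix $Z$ is *Hamiltonian* if $\Theta Z$ is symmetric. In this case $\det(sI-Z)=p_Z(s^2)$ for a real monic polynomial $p_Z$ of degree $N$. For such a polynomial $p$ with roots $x_1,\dots,x_N$, put

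$$\Delta(p):=\prod_{j<k}|x_j-x_k|,\qquad \widehat\Delta(p):=\Delta(p)\prod_j|x_j|^{1/2},\qquad \mu(p):=\prod_j\max(1,|x_j|).$$

Lebesgue measure $\mathrm dp$ on the coefficients has density $\mathrm e^{O(N)}\Delta(p)$ in terms of the roots. Integrating over each real root and each conjugate pair separately gives

$$\int\frac{\mathrm dp}{\mu(p)\widehat\Delta(p)}\lesssim1.\tag{1}$$

A vector indexed by the simple roots of a real polynomial is *self-conjugate* if conjugate roots carry conjugate entries. These vectors form a unitary image of a real coordinate space, so Jacobians can be computed as moduli of complex determinants. For example, evaluation of $p$ at the roots of $p_*$ has Jacobian $\Delta(p_*)$.

For a square matrix $Y$, let $\Psi(Y):=\det(I+Y^*Y)^{1/2}\geqslant1$. This quantity is unitarily invariant, and its square is the sum of the squared moduli of all minors of $Y$. Hence

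$$|\det(Y_1+Y_2)|\leqslant\Psi(Y_1)\Psi(Y_2),\qquad \Psi(Y)\geqslant\prod_k\Psi(Y_{kk})\quad\text{for block triangular }Y.\tag{2}$$

If $S$ is real symmetric and $w$ is a standard Gaussian vector, then

$$\big|\mathbf E\,\mathrm e^{iw^{\mathrm T}Sw/2}\big|=\Psi(S)^{-1/2}.\tag{3}$$

## 3 Quantum Plant and Controller

As in [1], the plant and the controller each have $n$ variables with commutation matrix $\Theta$, and they evolve by

$$\begin{aligned}\mathrm dx&=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,&\mathrm dy&=Cx\,\mathrm dt+D\,\mathrm dw,\\ \mathrm d\xi&=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,&\mathrm d\eta&=c\xi\,\mathrm dt+d\,\mathrm d\omega.\end{aligned}$$

The quantum noises $w$, $\omega$ have even dimensions $m_1,m_2\geqslant2$ and commutation matrices $J_k:=I_{m_k/2}\otimes\mathbf J$. The feedthrough matrices are $D=[I_{p_1}\ 0]$ and $d=[I_{p_2}\ 0]$. The number

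$$m:=m_2+p_1$$

of field quadratures entering the controller is **fixed** as $n$ grows, while $m_1$ is arbitrary. Only the coefficient matrices will be used from now on.

The PR conditions for the plant are

$$A\Theta+\Theta A^{\mathrm T}+BJ_1B^{\mathrm T}+EdJ_2d^{\mathrm T}E^{\mathrm T}=0,\qquad \Theta C^{\mathrm T}+BJ_1D^{\mathrm T}=0.\tag{4}$$

PR controllers correspond to triples $(R,b,e)$, with $R$ symmetric, through

$$a=2\Theta R+\tfrac12(bJ_2b^{\mathrm T}+eDJ_1D^{\mathrm T}e^{\mathrm T})\Theta,\qquad c=dJ_2b^{\mathrm T}\Theta.$$

A triple is *stabilizing* if $\mathscr A:=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix}$ is Hurwitz. We write $G(s):=C(sI-A)^{-1}E$.

## 4 The Random Search Problem

The sampling distribution is not specified in [1]. We take $(R,b,e)$ to be standard Gaussian in the Hilbert space of triples used there. For scales $\sigma_1,\sigma_2,\sigma_3>0$, define

$$\wp:=\mathbf P\{(\sigma_1R,\sigma_2b,\sigma_3e)\text{ is stabilizing}\}.$$

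A search with independent draws takes $1/\wp$ trials on average.

The matrices $X:=\Theta R$ and $V:=[b\ \ e]$ are independent and standard Gaussian among Hamiltonian and $(n\times m)$-matrices, respectively. Taking a Schur complement gives

$$f(s):=\frac{\det(sI-\mathscr A/(2\sigma_1))}{\det(sI-A/(2\sigma_1))}=\det\big(sI-X-VK(s)V^{\mathrm T}\Theta\big),\tag{5}$$

where

$$K(s):=\frac1{4\sigma_1}\begin{bmatrix}\sigma_2^2J_2&0\\2\sigma_2\sigma_3G(2\sigma_1s)dJ_2&\sigma_3^2DJ_1D^{\mathrm T}\end{bmatrix}$$

is a deterministic $(m\times m)$-matrix. We also use the random transfer function

$$\Phi(s):=V^{\mathrm T}\Theta(sI-X)^{-1}V.$$

## 5 Spectrum of the Isolated Controller

Write the eigenvalues of $X$ as $\pm\lambda_1,\dots,\pm\lambda_N$, and let $|\lambda|^2:=\sum_j|\lambda_j|^2$. A list $\lambda$ has *type* $(r_1,r_2,k)$ if it consists of $r_1$ real numbers, $r_2$ conjugate pairs and $k$ imaginary numbers. Let $\mathrm d\lambda$ be Lebesgue measure on the disjoint union of these $N$-dimensional spaces, and put

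$$p_\lambda(x):=\prod_j(x-\lambda_j^2),\qquad \gamma:=\exp\big(-\tfrac12N^2\ln N+\tfrac34N^2\big).$$

**Lemma 1** *(i) Every measurable function $\varphi\geqslant0$ satisfies*

$$\mathbf E\varphi(p_X)\lesssim\gamma\int\varphi(p_\lambda)\widehat\Delta(p_\lambda)\mathrm e^{-|\lambda|^2}\mathrm d\lambda.$$

*(ii) Let $\mathscr L$ be a measurable set of lists of one type $(r_1,r_2,0)$, with all $|\lambda_j|\leqslant n$. With probability $\gtrsim\gamma\int_{\mathscr L}\widehat\Delta(p_\lambda)\mathrm e^{-|\lambda|^2}\mathrm d\lambda$, the matrix $X$ has an eigenvalue list in $\mathscr L$ and is unitarily similar to a triangular matrix with off-diagonal entries $O(\ln n)$.* □

The proof is given in Appendix A.

## 6 Small Values of the Return Difference

We begin with a single random perturbation of rank one.

**Lemma 2** *Let $Z$ be Hamiltonian with $\widehat\Delta(p_Z)>0$, and let $Z':=Z+hww^{\mathrm T}\Theta$, where $h\neq0$ is real and $w$ is standard Gaussian. Then, for every measurable $\varphi\geqslant0$,*

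$$\mathbf E\,\varphi(p_{Z'})^\theta\lesssim\Big(\frac1{|h|^N\widehat\Delta(p_Z)}\int\varphi\,\mathrm dp\Big)^\theta.$$

*In particular, $\widehat\Delta(p_{Z'})>0$ almost surely.* □

**PROOF.** Let $x_j$ and $\Pi_j$ be the distinct eigenvalues and the spectral projections of $Z^2$. The matrices $\Theta\Pi_j$ are antisymmetric, so

$$p_{Z'}(x)=p_Z(x)\Big(1-\sum_j\frac{r_j}{x-x_j}\Big),\qquad r_j:=hw^{\mathrm T}\Theta Z\Pi_jw.$$

Since $p_{Z'}(x_j)=-r_jp_Z'(x_j)$, the map from the self-conjugate vector $r$ to $p_{Z'}$ has Jacobian $\Delta(p_Z)^2/\Delta(p_Z)=\Delta(p_Z)$.

For self-conjugate $v$, the Hamiltonian matrix $2hZ\sum_j\bar v_j\Pi_j$ has eigenvalues $\pm2h\bar v_j\sqrt{x_j}$. By (2) and (3),

$$\big|\mathbf E\,\mathrm e^{iv^*r}\big|\leqslant\prod_j\big(1+4h^2|x_j||v_j|^2\big)^{-1/2}.$$

The integral of the $(1/\theta)$th power of this bound is at most $O(N)^N|h|^{-N}\prod_j|x_j|^{-1/2}$. By the Hausdorff–Young inequality, $r$ has a density whose $L^N$ norm is at most the $\theta$th power of that quantity. Hölder's inequality and the change of variables $r\mapsto p_{Z'}$ finish the proof. ■

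By *nodes* we mean $N$ distinct points $z_j$ which form a set closed under conjugation and satisfy $\operatorname{Re}z_j\geqslant n^{-3}$ and $|z_j|\leqslant n^2$. Let $p_z(x):=\prod_j(x-z_j^2)$. In the next two lemmas, $L$ is any deterministic real rational $(m\times m)$-matrix function which is finite at the nodes, and $M:=L-\Phi$. The bounds do not depend on $L$.

**Lemma 3** *Fix $X$ with $\|X\|\leqslant4n$ and $\widehat\Delta(p_X)>0$, having no node as an eigenvalue. If $1\leqslant\rho\lesssim1$, then*

$$\rho^{mN}\,\mathbf E_V\prod_j\Psi(\rho M(z_j))^{-1}\lesssim\Big(\frac{\prod_j|p_X(z_j^2)|}{\Delta(p_z)\Delta(p_X)}\Big)^\theta+\mathrm e^{-n^3}.\tag{6}$$

□

**PROOF.** *Removal of $L$.* Let $T$ be a real normal matrix with eigenvalues $z_1,\dots,z_N$. The real block matrix $M(T):=[M_{kl}(T)]$ is unitarily similar to $\bigoplus_jM(z_j)$. Hence, for independent standard Gaussian $(N\times m)$-matrices $W_1$, $W_2$,

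$$\prod_j\Psi(\rho M(z_j))^{-1}=\mathbf E_{W_1,W_2}\exp\big(i\rho\operatorname{vec}(W_1)^{\mathrm T}M(T)\operatorname{vec}(W_2)\big).$$

Put $Y(s):=W_1^{\mathrm T}(T-sI)^{-1}W_2$ and $\Xi(s):=Y(s)-Y(-s)^{\mathrm T}$. Expanding $\Phi$ in partial fractions and using $X^{\mathrm T}\Theta=-\Theta X$, we obtain

$$\operatorname{vec}(W_1)^{\mathrm T}\Phi(T)\operatorname{vec}(W_2)=\tfrac12\operatorname{vec}(V)^{\mathrm T}(I_m\otimes\Theta)\,\Xi(X)\operatorname{vec}(V),$$

and the matrix of the latter form is real symmetric. A Schur form of $X$ makes $\Xi(X)$ block triangular, with diagonal blocks $\Xi(\lambda_j)$ and $\Xi(-\lambda_j)=-\Xi(\lambda_j)^{\mathrm T}$.

Now average over $V$ first. The function $L$ contributes a factor of modulus one, so (2) and (3) bound the left-hand side of (6) by

$$\rho^{mN}\,\mathbf E\prod_j\Psi(\rho\,\Xi(\lambda_j))^{-1}.\tag{7}$$

The event $\|W_1\|^2+\|W_2\|^2>n^4$ contributes at most $\mathrm e^{-n^3}$ to (7), and we discard it.

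*A dual Hamiltonian system.* Let $Z_0:=\operatorname{diag}(T,-T^{\mathrm T})$ and $W:=n^{-4}\begin{bmatrix}W_2\\T^{\mathrm T}W_1\end{bmatrix}$, with the coordinates permuted so that $\mathbf J\otimes I_N$ becomes $\Theta$. Then $Z_0$ is Hamiltonian, $p_{Z_0}=p_z$, and

$$s\,\Xi(s)=n^8W^{\mathrm T}\Theta(sI-Z_0)^{-1}W-S_0,\qquad S_0:=W_1^{\mathrm T}W_2+W_2^{\mathrm T}W_1.$$

We have $\|W\|\leqslant1$, and the density of $W$ is $\lesssim1$.

Round the entries of $\rho S_0$ and add one of $0,I,\dots,mI$ to obtain a nonsingular symmetric integer matrix $S$ with $\|S-\rho S_0\|=O(1)$. There are $\lesssim1$ possible values of $S$, and each satisfies $\|S^{-1}\|\lesssim1$. We use $\Psi(\rho\,\Xi(s))\geqslant(1+|s|)^{-m}\Psi(\rho s\,\Xi(s))$ and the first inequality in (2). It then suffices to bound, for each *fixed* $S$ and a *standard Gaussian* $W$, the quantity

$$\rho^{mN}\,\mathbf E\,\mathbf 1_{\|W\|\leqslant1}\prod_j\max\Big(1,\big|\det\big(S-n^8\rho W^{\mathrm T}\Theta(\lambda_jI-Z_0)^{-1}W\big)\big|\Big)^{-1}.\tag{8}$$

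*Telescoping.* By orthogonal invariance, we may take $S=\operatorname{diag}(s_1,\dots,s_m)$. With $w_k$ the columns of $W$, define

$$Z_k:=Z_{k-1}+h_kw_kw_k^{\mathrm T}\Theta,\qquad h_k:=n^8\rho/s_k.$$

The determinant in (8) equals $\det S\cdot p_{Z_m}(\lambda_j^2)/p_z(\lambda_j^2)$. The product in (8) is therefore $\varphi(p_{Z_m})^\theta$, where

$$\varphi(p):=\prod_j\max\Big(1,\Big|\det S\,\frac{p(\lambda_j^2)}{p_z(\lambda_j^2)}\Big|\Big)^{-1/\theta},\qquad \int\varphi\,\mathrm dp\lesssim\frac{\prod_j|p_X(z_j^2)|}{|\det S|^N\Delta(p_X)}.$$

The integral is computed in the coordinates $p(\lambda_j^2)$.

If $\|W\|\leqslant1$, all but $m$ singular values of $Z_k$ are at most $n^2$, and the rest are $\lesssim1$. Hence $\mu(p_{Z_k})\leqslant\Psi(Z_k)\leqslant\bar\mu$ for a constant $\bar\mu\lesssim1$.

Apply Lemma 2 conditionally to $w_m$ with the function $\varphi$. Then apply it to $w_{m-1},\dots,w_1$ in turn with the function $\mathbf 1_{\mu\leqslant\bar\mu}/\widehat\Delta$, whose integral is $\lesssim1$ by (1). This shows that (8) is

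$$\lesssim\rho^{mN}\Big(\frac{|\det S|^N}{\rho^{mN}\widehat\Delta(p_z)}\int\varphi\,\mathrm dp\Big)^\theta.$$

Since $\rho^{mN(1-\theta)}=\rho^m\lesssim1$ and $\widehat\Delta(p_z)\asymp\Delta(p_z)$, we arrive at (6). ■

We now let $X$ be random again and set

$$g(s):=\det(sI-X)\det M(s).\tag{9}$$

**Lemma 4** *For fixed $\kappa>0$ and any $Q>0$, the event*

$$\|X\|\leqslant4n,\qquad \max_j\|M(z_j)\|\leqslant n^\kappa,\qquad \prod_j\max\big(|g(z_j)|,n^{-\kappa n}\big)\leqslant Q\,\mathrm e^{|\lambda|^2}\tag{10}$$

*has probability $\lesssim(Q\gamma/\Delta(p_z))^\theta+\mathrm e^{-n^3}$.* □

**PROOF.** On this event, a singular value decomposition gives

$$\rho^{-m}\Psi(\rho M(z_j))\leqslant|\det M(z_j)|+n^{O(1)}/\rho\leqslant n^{O(1)}.$$

Since $|p_X(z_j^2)|\lesssim1$, we can choose $\rho\lesssim1$ so that the middle expression is at most $2\max(|g(z_j)|,n^{-\kappa n})/|p_X(z_j^2)|$. Thus

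$$\rho^{-mN}\prod_j\Psi(\rho M(z_j))\lesssim\min(1,\varepsilon)\leqslant\min(1,\varepsilon^\theta),\qquad \varepsilon:=\frac{Q\,\mathrm e^{|\lambda|^2}}{\prod_j|p_X(z_j^2)|}.$$

By Markov's inequality and Lemma 3, the conditional probability of (10) given $X$ is

$$\lesssim\Big(\frac{Q\,\mathrm e^{|\lambda|^2}}{\Delta(p_z)\Delta(p_X)}\Big)^\theta+\mathrm e^{-n^3}.$$

Lemma 1(i) gives $\mathbf E\,\mathbf 1_{\|X\|\leqslant4n}\mathrm e^{|\lambda|^2}/\Delta(p_X)\lesssim\gamma$, and Jensen's inequality completes the proof. ■

## 7 Elimination of Large Gains

The matrices $K^{-1}$ and $\Phi$ can be too large for (10). Both are brought under control by moving a small part of the feedback into the Hamiltonian. A polynomial is called Hurwitz if all its roots have negative real parts.

**Lemma 5** *Let $\mathscr Z\subset\mathbb C$ consist of at most $3n^2$ points which are not poles of $K$. There is a real symmetric matrix $H$, with $\|H\|\leqslant n^{-3}$, for which the following holds. Put*

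$$L:=(K-H)^{-1},\qquad q(s):=\det\big(sI-A/(2\sigma_1)\big)\det(K(s)-H),$$

*and define $g$ by (9). Then $q$ is a nonzero polynomial of degree at most $n$, the product $qg$ is a monic polynomial of degree $2n$, and*

$$\wp\leqslant O(1)\,\mathbf P\big\{\|X\|\leqslant4n,\ \ \|M\|\leqslant n^{O(1)}\text{ on }\mathscr Z,\ \ qg\text{ is Hurwitz}\big\}+\mathrm e^{-n^2}.\tag{11}$$

□

**PROOF.** Choose $H$ uniformly in the ball of radius $n^{-3}$, independently of $(X,V)$. Let $X':=X+VHV^{\mathrm T}\Theta$, and let $\Phi'$ be formed from $X'$ and $V$. Then $X'$ is Hamiltonian, $\Phi'=\Phi(I-H\Phi)^{-1}$, and (5) becomes

$$f=\det(sI-X')\det(K-H)\det(L-\Phi').\tag{12}$$

Thus $qg$, evaluated for $(X',V)$, is the characteristic polynomial of $\mathscr A/(2\sigma_1)$. Up to sign, $q$ is the determinant of the system matrix of an order $n$ realization of $K-H$, so it is a polynomial of degree at most $n$.

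By Appendix B and a union bound, for almost every $(X,V)$ there is probability at least $1/2$ that $\|L\|,\|\Phi'\|\leqslant n^{O(1)}$ throughout $\mathscr Z$. By Fubini's theorem, we can fix an $H$ which satisfies the bound on $L$ and for which stabilization and the bound on $\Phi'$ occur together with probability at least $\wp/2$.

Outside an event of probability $\mathrm e^{-n^2}/2$, we have $\|X\|,\|V\|\leqslant3n$, and hence $\|X'-X\|\leqslant9/n$. On this set, the density of $(X',V)$ is at most a constant multiple of the standard Gaussian density. This proves (11). ■

## 8 An Upper Bound for Arbitrary Plants

The next theorem places no condition on the plant matrices, not even (4).

**Theorem 6** *For fixed $m$, uniformly over all plants of order $n$ and all $\sigma_1,\sigma_2,\sigma_3>0$,*

$$\ln\wp\leqslant-\frac{2\ln2-1}{16}\,n^2+O(n\ln n).$$

□

**PROOF.** Let $\tau:=\sqrt{N/2}$. For each $\delta\in\{4k/n^3:1\leqslant k\leqslant4n+1\}$, consider the points

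$$t:=\delta+\tau,\qquad z_j:=\delta+i\tau\cot\frac{(2j-1)\pi}{2N},\quad j=1,\dots,N.$$

Apply Lemma 5 to all these points, omitting any poles of $K$. Then choose $\delta$ so that the lines $\operatorname{Re}s=\delta$ and $\operatorname{Re}s=t$ are at distance at least $n^{-3}$ from the roots of $q$ and the eigenvalues of $A/(2\sigma_1)$. This is possible because each of these at most $2n$ numbers excludes at most two values of $\delta$.

With $w:=\zeta-\delta$, we have

$$\prod_j(\zeta-z_j)=\tfrac12\big((w+\tau)^N+(w-\tau)^N\big),\tag{13}$$

and therefore

$$\Gamma(\zeta):=\sum_j\ln\Big|\frac{z_j-\zeta}{t-\zeta}\Big|=\ln\Big|\frac{1+\beta^N}2\Big|,\qquad \beta:=\frac{w+\tau}{w-\tau}.$$

If $\operatorname{Re}\zeta<0$, then $|\beta|<1$ and $\Gamma(\zeta)\leqslant0$. If $|\operatorname{Re}w|\geqslant n^{-3}$, then $\Gamma(\zeta)\geqslant-O(\ln n)$. Indeed, for $|w|\leqslant n^3$ we have $|1+\beta^N|\geqslant\big||\beta|^2-1\big|\geqslant n^{-9}$, while for $|w|>n^3$ we have $\beta^N=1+o(1)$.

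Consider the event in (11). Summing $\Gamma$ over the roots of $qg$ and of $q$ gives

$$\prod_j|g(z_j)/g(t)|\lesssim1.$$

Each factor on the left is $\gtrsim1$, because the roots of $qg$ are at distance at least $\delta$ from $z_j$ and those of $q$ are at distance at least $n^{-3}$ from $t$. Moreover, $\max(1,|g(t)|)\leqslant n^{O(1)}\prod_j(t^2+|\lambda_j|^2)$. Hence, for a sufficiently large fixed $\kappa$,

$$\prod_j\max\big(|g(z_j)|,n^{-\kappa n}\big)\lesssim\prod_j(t^2+|\lambda_j|^2)^N.$$

The inequality $N\ln x\leqslant N\ln N-N+x$ shows that (10) holds with $Q\asymp\exp(N^2\ln N-N^2/2)$.

It remains to bound $\Delta(p_z)$. From (13) and the lower bound on $\Gamma(-z_j)$,

$$\prod_{k\ne j}|z_j-z_k|=N\tau|t-z_j|^{N-2},\qquad \prod_k|z_j+z_k|\geqslant n^{-O(1)}|t-z_j|^N,\qquad \prod_j|t-z_j|=\tfrac12(2\tau)^N.$$

Thus $\Delta(p_z)\gtrsim(2\tau)^{N^2}=(2N)^{N^2/2}$, and

$$Q\gamma/\Delta(p_z)\lesssim\exp\big((\tfrac14-\tfrac12\ln2)N^2\big).$$

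The theorem follows from Lemma 4 and (11). ■

## 9 The Exact Rate

In this section $\sigma_1=\sigma_2=\sigma_3=1$. The measure $\pi^{-1}\sqrt{n-y^2}\,\mathrm dy$ on $[-\sqrt n,\sqrt n]$ has mass $N$. Its potential

$$U(\zeta):=\frac1\pi\int\ln|\zeta-iy|\sqrt{n-y^2}\,\mathrm dy$$

is $\sqrt n$-Lipschitz and has the classical properties [18]

$$U(iy)=\ell+\frac{y^2}2\quad(|y|\leqslant\sqrt n),\qquad \partial_yU(iy)=y-\sqrt{y^2-n}\quad(y\geqslant\sqrt n),\tag{14}$$

where $\ell:=\frac N2(\ln\frac N2-1)$.

Let $y_j$ have mass $j-\frac12$ to its left, so that $|y_j-y_k|\geqslant|j-k|/\sqrt n$. Put $z_j:=\delta+iy_j$, where $n^{-6}\leqslant\delta\leqslant n^{-1}$. The function $y\mapsto\ln\max(|\delta+iy-\zeta|,n^{-6})$ has variation $O(\ln n)$ on $[-\sqrt n,\sqrt n]$. Integration by parts therefore gives, uniformly in $\zeta$,

$$\sum_j\ln\max(|z_j-\zeta|,n^{-6})=U(\zeta)+O(\ln n).\tag{15}$$

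Similarly, $\sum_jy_j^2=N^2/2+O(n)$. Applying (15) at the points $\pm z_k$, we find

$$\ln\Delta(p_z)=N\ell+\tfrac14N^2+O(n\ln n).\tag{16}$$

Both bounds below reduce to the identity

$$\ln\gamma+N\ell-\tfrac14N^2=-\tfrac18n^2\ln2.\tag{17}$$

**Theorem 7** *Fix $m$ and $\varkappa>0$. Suppose that the plant satisfies (4) and*

$$\|A\|_2,\ \|B\|,\ \|E\|\leqslant\varkappa\sqrt n,\qquad |\operatorname{Im}\alpha|\leqslant2\sqrt n\ \text{ for every eigenvalue }\alpha\text{ of }A.\tag{18}$$

*Then, for unit variances, $\log_2\wp\leqslant-n^2/8+O(n^{7/4})$.* □

**PROOF.** By (4), $\|C\|\leqslant\|B\|$ and $\operatorname{Tr}A=O(n)$. Let $t:=n^{3/4}$, so that $\|K(t)\|\leqslant n^{O(1)}$. Choose $\delta\in[n^{-3},n^{-1}]$ so that the nodes are at distance at least $n^{-3}$ from the spectrum of $A/2$. Apply Lemma 5 with $\mathscr Z=\{t,z_1,\dots,z_N\}$.

On the event in (11), put $f:=g\det(K-H)$, as in (12). This is a monic Hurwitz polynomial of degree $2n$ divided by $\det(sI-A/2)$. It satisfies

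$$|g(z_j)|\leqslant n^{O(1)}|f(z_j)|,\qquad |f(z_j)|\gtrsim1,\qquad |f(t)|\leqslant n^{O(1)}|p_X(t^2)|.\tag{19}$$

Define $\Gamma(\zeta):=\sum_j\ln|z_j-\zeta|-t^2\ln|1-\zeta/t|$. With $\zeta$ running over the $2n$ roots of the numerator and $\alpha$ over the eigenvalues of $A/2$,

$$\sum_j\ln|f(z_j)|=t^2\ln|t^{-n}f(t)|+\sum_\zeta\Gamma(\zeta)-\sum_\alpha\Gamma(\alpha).\tag{20}$$

By (19) and $t^2\ln|1-\lambda_j^2/t^2|\leqslant|\lambda_j|^2$, the first term on the right is at most $|\lambda|^2+O(n^{3/2}\ln n)$.

For the second term, note that $\Gamma$ is harmonic in the left half-plane and tends to $-\infty$ at infinity. Its maximum there is thus attained on the imaginary axis. By (14), the even function

$$U(iy)-\tfrac12t^2\ln(1+y^2/t^2)$$

is at most $\ell+y^4/(4t^2)$. It decreases for $y\geqslant2\sqrt n$, where $\partial_yU(iy)\leqslant n/y\leqslant y/(1+y^2/t^2)$. By (15), it follows that $\Gamma(\zeta)\leqslant\ell+O(\sqrt n)$.

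For the third term, (14) and (18) give $U(\alpha)\geqslant U(i\operatorname{Im}\alpha)=\ell+\frac12(\operatorname{Im}\alpha)^2$. Also,

$$-t^2\ln|1-\alpha/t|=t\operatorname{Re}\alpha+\tfrac12\operatorname{Re}(\alpha^2)+O(n^{3/4}).$$

Hence $\sum_\alpha\Gamma(\alpha)\geqslant n\ell+\frac t2\operatorname{Tr}A-O(n^{7/4})\geqslant n\ell-O(n^{7/4})$.

By (19) and (20), the event (10) holds with $\ln Q=n\ell+O(n^{7/4})$. Lemma 4, together with (11), (16) and (17), gives the result. ■

**Theorem 8** *For fixed $m$, unit variances and any plant with Hurwitz matrix $A$,*

$$\log_2\wp\geqslant-\frac{n^2}8-O\big(n^{3/2}\ln^2n+n\ln(1+\|G\|_\infty)\big).$$

□

**PROOF.** Let $b_1,b_2$ be the first two columns of $b$. Introduce the variables

$$X_0:=X-\tfrac14(b_1b_2^{\mathrm T}+b_2b_1^{\mathrm T})\Theta,\qquad v:=b_1,\qquad w:=\tfrac12\Theta^{\mathrm T}b_2.$$

Then $X_0$ is Hamiltonian, and

$$a_0:=X+\tfrac14(b_1b_2^{\mathrm T}-b_2b_1^{\mathrm T})\Theta=X_0+vw^{\mathrm T}.$$

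We only use the region $\|X_0\|\leqslant n^2$, $|v|\leqslant n$, $|w|\leqslant n^{-2}$. There, the density of $(X_0,v,w)$ is $\asymp$ the standard Gaussian density, so we may treat these variables as independent and standard.

*Choice of $X_0$.* Let $\varepsilon:=n^{-6}$ and $\delta:=2\varepsilon$. Require $X_0$ to have eigenvalues $\lambda_j$, $-\bar\lambda_j$ with $|\lambda_j-z_j|\leqslant\varepsilon$, and a Schur form whose off-diagonal entries are bounded by some $h=O(\ln n)$, $h\geqslant1$. By Lemma 1(ii), (16) and (17), this event has probability $\gtrsim2^{-n^2/8}$.

List all $n$ eigenvalues as $\zeta_k$. The finite Neumann series of the Schur form bounds each entry of its resolvent by $\prod_k(1+h/|s-\zeta_k|)$. By the spacing of the $y_j$,

$$\|(sI-X_0)^{-1}\|\leqslant\Omega:=\exp\big(O(\sqrt n\ln^2n)\big)\tag{21}$$

whenever $s$ is at distance at least $\varepsilon/2$ from the spectrum. By contour integration, the spectral projections $\Pi_k$ also have norm at most $\Omega$.

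*Choice of $v$ and $w$.* Let $u_k^{\mathrm T}$ be unit left eigenvectors of $X_0$. With probability at least $1/2$, we have $|v|\leqslant n$ and $|u_k^{\mathrm T}v|\geqslant n^{-2}$ for all $k$. Now

$$\frac{\det(sI-a_0)}{\det(sI-X_0)}=1-\sum_k\frac{r_k}{s-\zeta_k},\qquad r_k:=w^{\mathrm T}\Pi_kv,\qquad w=\sum_k\frac{r_ku_k}{u_k^{\mathrm T}v}.\tag{22}$$

Require $r_k$ to lie within $\varepsilon/10$ of $-2\operatorname{Re}\zeta_k$ if $\operatorname{Re}\zeta_k>0$, and within $\varepsilon/10$ of zero otherwise. Then $|w|\leqslant7n^{-3}$.

The inverse of the matrix with rows $u_k^{\mathrm T}$ has columns of norm $\|\Pi_k\|$. By Hadamard's inequality, the map $r\mapsto w$ has Jacobian at least $(n\Omega)^{-n}$. The requirement on $w$ therefore has probability $\gtrsim\Omega^{-n}$.

*Stability.* For $\operatorname{Re}s\geqslant0$, take the $y_j$ nearest to $\operatorname{Im}s$. If $r$ is the residue attached to $\lambda_j$, then

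$$|s-\lambda_j-r|\geqslant0.9\,|s+\bar\lambda_j|\geqslant0.9\,|s-\lambda_j|.$$

The term of (22) attached to $-\bar\lambda_j$ has modulus at most $0.1$, and the other terms sum to $o(1)$. Hence the ratio in (22) has modulus at least $1/2$ in the closed right half-plane, and its poles there do not cancel. So $a_0$ is Hurwitz.

By (21) and the Sherman–Morrison formula, $\|(sI-a_0)^{-1}\|\leqslant3\Omega^2$ on the imaginary axis, and hence for $\operatorname{Re}s\geqslant0$. Finally, require the other $m-2$ columns of $V$ to have norm at most

$$\eta:=\big(n^2\Omega^2(1+\|G\|_\infty)\big)^{-1}.$$

This has probability $\gtrsim\eta^{mn}$. For $\operatorname{Re}s\geqslant0$, the matrix on the right of (5) then differs from $sI-a_0$ by $O(n^{-1}\Omega^{-2})$, so it is nonsingular. Since $A$ is Hurwitz, so is $\mathscr A$. Multiplying the probabilities proves the theorem. ■

**Corollary 9** *For fixed $m$ and unit variances, any sequence of PR plants with $A$ Hurwitz, satisfying (18) and $\ln(1+\|G\|_\infty)=o(n)$, has $\wp=2^{-n^2/8+o(n^2)}$.* □

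This is far larger than the probability $3^{-n^2/4+o(n^2)}$ that $R$ is definite [8]. For these plants, the controller returned by the search therefore has an indefinite Hamiltonian with probability tending to one.

## 10 Examples

**Example 10** *Consider $N$ coupled lossy cavities, with $m_1=n$, $m_2=p_1=p_2=2$ and*

$$B=-I_n,\qquad C=D,\qquad E=-v\otimes I_2,\qquad A=S\otimes\mathbf J-\tfrac12(I_n+EE^{\mathrm T}).$$

*Here $v\in\mathbb R^N$ is a unit vector, and the symmetric matrix $S$ of detunings and couplings has $\|S\|_2\leqslant2\sqrt n$. Conditions (4) and (18) hold. Since $A+A^{\mathrm T}\preccurlyeq-I_n$, the plant is stable and $\|G\|_\infty\leqslant2$. Nevertheless, the search with unit variances needs $2^{n^2/8+O(n^{7/4})}$ trials on average.*

The next example uses the diagonal scaling of Fisher and Fuller [19] to show that Theorem 6 fails if $m$ is unrestricted.

**Example 11** *Let $m_2=p_1=p_2=n$, $m_1=2n$, $A=-\beta I_n$, $E=\beta I_n$ and $C=\operatorname{diag}(h^n,\dots,h)$. The second equation in (4) determines the first $n$ columns of $B$. The other columns can be chosen to satisfy the first equation, since every real antisymmetric matrix of order $n$ has the form $Y\Theta Y^{\mathrm T}$.*

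*If $a+eCc$ is Hurwitz, so is $\mathscr A$ for large $\beta$. As $h\to\infty$, the eigenvalues of $a+eCc$ are asymptotic to $h^{n+1-j}\mu_j/\mu_{j-1}$, where $\mu_j$ are the leading principal minors of $ce$ and $\mu_0=1$. Reversing the sign of the $j$th column of $e$ reverses only the $j$th ratio, so all the ratios are negative with probability $2^{-n}$. Taking $h$ and then $\beta$ large gives PR plants with $\wp\geqslant2^{-n-1}$.*

## 11 Conclusion

With a fixed number of controller channels, centred isotropic Gaussian sampling of $R$, $b$ and $e$ needs at least $\mathrm e^{0.024n^2}$ trials on average for every plant of large order $n$. For unit variances and the stable plants of Corollary 9, it needs $2^{n^2/8+o(n^2)}$ trials. These estimates are asymptotic and do not conflict with the low-order experiments in [1]. We have not determined the best constant valid for all plants. By Theorems 6 and 8, it lies between $(2\ln2-1)/16$ and $(\ln2)/8$.

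## A Computing the orbital integrals in Lemma 1

Let $\mathcal G$ be the real symplectic group of order $n$, and let $\mathcal K\cong\mathrm U(N)$ be its orthogonal subgroup. All measures are induced by the Frobenius inner product. The lists of a given type parameterize a Cartan subalgebra $\mathfrak h$ of normal matrices $\Lambda$, with $\|\Lambda\|^2=2|\lambda|^2$. Let $\mathcal H$ be its centralizer.

By the Weyl integration formula [20], the law of $X$ is the sum over types of the images, under $(\lambda,\Sigma)\mapsto\Sigma\Lambda\Sigma^{-1}$, of the measures

$$c_1(2\pi)^{-N^2}\widehat\Delta(p_\lambda)^2\,\mathrm e^{-\|\Sigma\Lambda\Sigma^{-1}\|^2/2}\,\mathrm d\Sigma\,\mathrm d\lambda,\qquad \Sigma\in\mathcal G/\mathcal H.\tag{A1}$$

Here $c_1\asymp1$, since the Weyl groups have at most $2^NN!$ elements. We must therefore estimate

$$\mathcal I(\Lambda):=\widehat\Delta(p_\lambda)\int_{\mathcal G/\mathcal H}\mathrm e^{-\|\Sigma\Lambda\Sigma^{-1}\|^2/2}\,\mathrm d\Sigma.$$

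*Schur decomposition.* Take a parabolic subgroup with unipotent radical $\mathcal U$ and Levi factor

$$\mathcal M=\mathrm{GL}_1^{r_1}\times\mathrm{GL}_2^{r_2}\times\mathrm{Sp}(2k,\mathbb R)\supset\mathcal H.$$

In the decomposition $\mathcal G=\mathcal K\mathcal U\mathcal M$, Haar measure is proportional to the product of the Haar measures. For $Y$ in the $\mathcal M$-orbit of $\Lambda$, the map $u\mapsto Y':=uYu^{-1}-Y$ is a diffeomorphism of $\mathcal U$ onto its Lie algebra, which is orthogonal to $Y$. Its Jacobian is the product of $|\alpha(\Lambda)|$ over the roots $\alpha$ of $\mathcal U$, and this cancels the corresponding factors of $\widehat\Delta$. Thus $Y'$ is standard Gaussian, and $\mathcal I$ is a constant multiple of the product of the analogous integrals for the factors of $\mathcal M$.

For a $\mathrm{GL}_2$ block with eigenvalues $x\pm iy$, the antisymmetric part is $\pm(|y|+t)\mathbf J$ with $t\geqslant0$. The invariant measure on this hyperboloid, multiplied by $|y|$, projects to a constant multiple of $\mathrm dt$. The block contributes $8|y|t+4t^2$ to $\frac12\|Y\|^2-|\lambda|^2$.

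*Imaginary eigenvalues.* The last block of $\Lambda$ is $\operatorname{diag}(\omega)\otimes\mathbf J$, with $\omega\in\mathbb R^k$ regular. On its orbit,

$$\tfrac12\|Y\|^2=\|\operatorname{asym}Y\|^2-|\omega|^2,$$

where $\operatorname{asym}Y:=(Y-Y^{\mathrm T})/2$. Let $\beta$ range over those vectors $\pm(\mathbf e_j+\mathbf e_l)$, $j\leqslant l$, for which $\beta^{\mathrm T}\omega>0$. Put $\pi_c(x):=\prod_{j<l}(x_j-x_l)$ and $\pi_n(x):=\prod_\beta\beta^{\mathrm T}x$.

We use the following case of the Duflo–Heckman–Vergne formula [13]. For a rapidly decreasing smooth $\mathrm U(k)$-invariant function $\phi$, the Liouville integral of $\phi(\operatorname{asym}Y)$ over the orbit equals

$$\text{const}\int_{t_\beta\geqslant0}(\pi_c\phi)\Big(\omega+\sum_\beta t_\beta\beta\Big)\prod_\beta\mathrm dt_\beta.$$

On the right, $\phi(x)$ means $\phi(\operatorname{diag}(x)\otimes\mathbf J)$, and the constant depends only on the Weyl chamber of $\omega$. The Liouville measure is proportional to $|\pi_c(\omega)\pi_n(\omega)|\,\mathrm d\Sigma$, which is the normalization in $\mathcal I$.

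Take $\phi(x)=\mathrm e^{-2|x|^2}$. Since $\pi_c$ is harmonic and homogeneous, $\pi_c\phi$ is proportional to $\pi_c(\partial)\phi$. Integration by parts turns the integral into a constant times $\int h(t)\phi(\omega+t)\,\mathrm dt$, where the distribution $h$ has Laplace transform $\pi_c/\pi_n$ on the chamber.

Schur's identity expresses $\prod_{j<l}\frac{x_j-x_l}{x_j+x_l}$ as the Pfaffian of its factors, bordered with ones when $k$ is odd. Also,

$$\frac{x_j-x_l}{x_jx_l(x_j+x_l)}=\frac1{x_l(x_j+x_l)}-\frac1{x_j(x_j+x_l)}.$$

Hence $2^k\pi_c/\pi_n$ is a signed sum of at most $k!$ Laplace transforms of indicators of unimodular cones. Each cone is generated by positive multiples of some of the $\beta$. Therefore $h$ is a function with $|h|\leqslant k!$, and $\omega^{\mathrm T}t\geqslant0$ on its support. We conclude that

$$\begin{gathered}\mathcal I(\Lambda)=c_2\,\mathrm e^{-|\lambda|^2}F(\Lambda),\\ F(\Lambda):=\Big(\prod_{l=1}^{r_2}\int_0^\infty\mathrm e^{-8|y_l|t-4t^2}\mathrm dt\Big)\Big|\int h(t)\,\mathrm e^{-4\omega^{\mathrm T}t-2|t|^2}\mathrm dt\Big|\lesssim1,\end{gathered}\tag{A2}$$

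where $c_2$ depends only on the type and the chamber.

*The constant.* Keep $N$ fixed and let $\Lambda$ tend to infinity along a regular ray. By dominated convergence,

$$F\sim\mathrm e^{O(N)}F_0,\qquad F_0:=\Big|\frac{\pi_c(\omega)}{\pi_n(\omega)}\Big|\prod_l|y_l|^{-1}.$$

We compare this with Laplace's method. The orbit of $\Lambda$ is closed, and the norm on it is minimal exactly on the $\mathcal K$-orbit of $\Lambda$ [21]. For a symmetric Hamiltonian matrix $S$,

$$\tfrac12\|\mathrm e^S\Lambda\mathrm e^{-S}\|^2=|\lambda|^2+\|[S,\Lambda]\|^2+O(\|S\|^3).$$

Consider this quadratic form on the $N^2+O(N)$ directions $S\perp\mathfrak h$. Its eigenvalues are the numbers $|\alpha(\Lambda)|^2$. Real and complex roots occur with half their multiplicity, because the Cartan involution pairs their root spaces. Noncompact imaginary roots occur with full multiplicity, and compact ones do not occur. Thus

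$$\mathcal I\sim\mathrm e^{O(N)}\pi^{N^2/2}\operatorname{vol}(\mathcal K)\,\mathrm e^{-|\lambda|^2}F_0,$$

where $\operatorname{vol}(\mathcal K\cap\mathcal H)=\mathrm e^{O(N)}$ has been absorbed. Since $\operatorname{vol}(\mathcal K)=2^{N^2/2}(2\pi)^{N(N+1)/2}/\prod_{j<N}j!$, we obtain

$$(2\pi)^{-N^2}c_2\asymp\prod_{j<N}\frac1{j!}\asymp\gamma.$$

Together with (A1) and (A2), this proves Lemma 1(i).

For (ii), we have $k=0$. Restrict each variable $t$ in (A2) to $[0,1/n]$ and each entry of $Y'$ to $[-\ln n,\ln n]$. The restricted version of $F$ is $\gtrsim1$. Triangularizing the diagonal blocks of $Y+Y'$, which have order at most two, gives a Schur form with off-diagonal entries $O(\ln n)$. ■

## B A generic symmetric shift

We prove the estimate used in Lemma 5. Let $Y$ be any complex $(m\times m)$-matrix, and let $H$ be uniform among the real symmetric matrices with $\|H\|\leqslant n^{-3}$. Then each of $(Y-H)^{-1}$ and $Y(I-HY)^{-1}$ has norm at most $n^{O(1)}$ with probability at least $1-n^{-3}$, uniformly in $Y$.

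Both matrices have the form $P_2(P_1-HP_2)^{-1}$, where the columns of $\begin{bmatrix}P_1\\P_2\end{bmatrix}$ are an orthonormal basis of an $m$-dimensional subspace $\mathscr V\subset\mathbb C^{2m}$. It suffices to bound $|\det(P_1-HP_2)|$ from below.

Equip $\mathbb C^{2m}$ with its standard bilinear symplectic form, and write $\mathscr V=\mathscr V_0\oplus\mathscr V_1$, where $\mathscr V_0$ is the radical. There is a symplectically orthogonal decomposition

$$\mathbb C^{2m}=(\mathscr V_0\oplus\mathscr V_0')\oplus\mathscr V_1\oplus\mathscr V_2,$$

with $\mathscr V_0'$ isotropic and $\dim\mathscr V_2=\dim\mathscr V_1$. The sum of $\mathscr V_0'$ and the graph of an antisymplectic isomorphism $\mathscr V_2\to\mathscr V_1$ is a Lagrangian complement of $\mathscr V$. Graphs of complex symmetric matrices are dense among Lagrangian subspaces, so the polynomial $H\mapsto\det(P_1-HP_2)$ is not identically zero.

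By compactness of the set of orthonormal frames, its maximum modulus on the real unit ball is bounded below in terms of $m$. Its maximum modulus on the ball of radius $n^{-3}$ is then at least $n^{-O(1)}$.

The Remez inequality [17] states that a polynomial of degree at most $m$, on a ball of fixed dimension, is smaller in modulus than $\varepsilon$ times its maximum only on a fraction $O(\varepsilon^{1/m})$ of the ball. Taking $\varepsilon=n^{-4m}$ completes the proof. ■
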